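# A short proof of exact separation for generalized coefficient strengthening cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalized coefficient strengthening (GCS) inequalities are cutting planes derived from one row of a mixed integer program and the bounds on its variables. Chen, Chen, Yang and Dai proved that they are valid, and that a point satisfying the row and the bounds can be separated from them exactly in polynomial time. We derive both facts from one identity, which writes the violation of an inequality in three ways. The proof needs no exchange argument and no linear programming duality, and it allows coefficients of either sign and infinite bounds. It shows that one of the two tests in the original algorithm is redundant. It also yields a most violated inequality, when a violated one exists, in $\mathcal O(n\log n)$ operations for a row with $n$ nonzeros.

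**Keywords** Mixed integer programming · Cutting plane method · Separation algorithm · Coefficient strengthening

## 1 Introduction

One row of a mixed integer program, together with the variable bounds, defines the sets

$$
M=\{x\in\mathbb R^n: a^Tx\le b,\ l\le x\le u\},\qquad M_I=\{x\in M: x_i\in\mathbb Z \text{ for } i\in I\}.
$$

Coefficient strengthening [1,2] is a presolving technique that tightens $M$ without changing $M_I$. Chen, Chen, Yang and Dai [3] turned it into an exponential family of cutting planes, the generalized coefficient strengthening (GCS) inequalities. Their main result is that these inequalities are valid for $M_I$ and can be separated exactly. Given $x^*\in M$, their algorithm finds, for each integer variable, a most violated GCS inequality on that variable or certifies that none is violated. It takes $\mathcal O(n|I|)$ operations in total.

The family contains the residual capacity inequalities of Magnanti, Mirchandani and Vachani [4]. Atamtürk and Rajan [5] separated those in linear time by a threshold rule (see also [6, Sect. 3.1]), and the proof in [3] adapts their approach. The obstacle is that the strengthened coefficient must lie in a prescribed interval, which is a two-sided knapsack constraint on the set of variables kept in the cut. In [3], validity is first checked on the two sides of a disjunction. A second argument locates the disjunction. The knapsack constraint is then handled by an exchange argument with two cases, followed by further estimates for when the threshold set is too light or too heavy [3, Propositions 2, 3 and 9–11].

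We replace all of these steps by one equivalence. For a violated inequality of GCS form, *the new coefficient lies in its interval if and only if the integer variable lies strictly between the two sides of the disjunction*. Read in one direction, this gives validity and locates the disjunction. Read in the other, it removes the knapsack constraint, and separation becomes an independent choice between two numbers for each variable.

The ingredients have precedents. The threshold rule is due to [5,3]. The closest precedent for the equivalence is Bonami's observation [7, Lemma 3] that the sign constraints on the two disjunctive multipliers can be dropped from the lift-and-project cut generation linear program. Our second direction is a one-row instance of that observation, and our first is the usual validity argument for a split cut. Writing the violation of a split cut in terms of weighted slacks is also an established device [8,9]. The contribution here is a direct derivation of the whole theorem of [3] from a single identity. None of these earlier results is used in the proof.

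Section 2 recalls the definition of the GCS inequalities. Section 3 proves the identity and validity, and Sect. 4 treats separation. The complete proof of the main result consists of Propositions 1–3. Section 5 concludes.

Throughout, $N=\{1,\dots,n\}$, $I\subseteq N$, the data are rational, and every $a_i$ is nonzero. We allow $l_i=-\infty$ and $u_i=+\infty$, and call $x_i$ *free* if both hold. As in [3], the finite bounds of integer variables are integers. Running times count arithmetic operations, comparisons and roundings.

## 2 Coefficient strengthening method and its generalization

We recall the construction of [3]. Choose $j\in I$ and split $N\setminus\{j\}$ into a set $S$ of *active* indices and a set $R$ of *inactive* ones. Replacing each inactive term by its minimum over the box $l\le x\le u$ gives a relaxed row

$$
\sum_{i\in S}a_ix_i+a_jx_j\le b_S .
$$

Let $\overline\alpha_S$ be the maximum of its left side over the box. Suppose that $b_S$ and $\overline\alpha_S$ are finite and that, for an integer $r$ with $0\le r\le u_j-l_j-1$, the number $\rho=\overline\alpha_S-b_S-r|a_j|$ satisfies $0<\rho<|a_j|$. The *GCS inequality on $x_j$* is then

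$$
\begin{aligned}
\sum_{i\in S}a_ix_i+\rho x_j&\le b_S-(a_j-\rho)(u_j-r) &&\text{if } a_j>0,\\
\sum_{i\in S}a_ix_i-\rho x_j&\le b_S-(a_j+\rho)(l_j+r) &&\text{if } a_j<0.
\end{aligned}\tag{1}
$$

Its *violation* at a point is its left side minus its right side. Classical coefficient strengthening is the case $R=\emptyset$, $r=0$.

Replacing a variable by its negative changes none of $b_S$, $\overline\alpha_S$ and $\rho$. For the variable $x_j$ it interchanges the two lines of (1). **We therefore assume from now on that all $a_i>0$.**

Call $S$ *admissible* if $u_i$ is finite for $i\in S$ and $l_i$ is finite for $i\in R$. For an admissible $S$ and any integer $k$, define

$$
\rho=\sum_{i\in S}a_iu_i+\sum_{i\in R}a_il_i+a_jk-b,\qquad
V(x)=\rho\,(x_j-k+1)-\sum_{i\in S}a_i(u_i-x_i).\tag{2}
$$

With $k=u_j-r$, this $\rho$ is the one above. The right side of (1) equals $\sum_{i\in S}a_iu_i+\rho(k-1)$, so $V(x)$ is the violation of (1). Hence the GCS inequalities on $x_j$ are the inequalities $V(x)\le0$ for the pairs $(S,k)$ that satisfy

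$$
0<\rho<a_j\qquad\text{and}\qquad l_j+1\le k\le u_j.\tag{3}
$$

Conditions (2) and (3) also make sense when $u_j=+\infty$, where the original construction gives no inequality on $x_j$. We include this case. To recover exactly the family of [3], skip such indices $j$.

## 3 Validity of the generalized coefficient strengthening inequalities

Fix $j\in I$, an admissible $S$ and an integer $k$. We do not assume (3). For a point $x$, put

$$
y=x_j-k+1,\qquad P=\sum_{i\in S}a_i(u_i-x_i),\qquad Q=b-a^Tx+\sum_{i\in R}a_i(x_i-l_i).
$$

Both $P$ and $Q$ are nonnegative on $M$.

**Proposition 1** *For every $x\in\mathbb R^n$,*

$$
V(x)\;=\;\rho y-P\;=\;(a_j-\rho)(1-y)-Q\;=\;a_jy(1-y)-(1-y)P-yQ.\tag{4}
$$

*If $x\in M$ and $V(x)>0$, then*

$$
0<\rho<a_j\iff 0<y<1.\tag{5}
$$

*Proof* The first expression in (4) is the definition of $V$. Adding and subtracting $a^Tx$ in the definition of $\rho$ gives

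$$
\rho=P-Q+a_j(1-y).
$$

Using this to eliminate $P$ from $\rho y-P$ gives the second expression. Using it to eliminate $\rho$ gives the third.

If $x\in M$ and $V(x)>0$, the first two expressions show that $\rho y>0$ and $(a_j-\rho)(1-y)>0$. So $\rho$ has the sign of $y$, and $a_j-\rho$ has the sign of $1-y$. □

**Proposition 2** *If $x\in M$ violates the GCS inequality on $x_j$ given by $(S,k)$, then $k-1<x_j<k$. In particular, every GCS inequality is valid for $M_I$.*

*Proof* By (3) and (5), $0<y<1$. □

*Remark 1* The other structural properties in [3] can be read from (2) and (4). They are not needed below.

- **Invariance.** A bound substitution $x_i\mapsto x_i-l_i$ or $x_i\mapsto u_i-x_i$, followed by our sign normalization, is a translation of $x_i$ and its bounds. If $i=j$, the translation is integral and we shift $k$ with it. Then $\rho$, $y$, $P$ and (3) are unchanged, so the family is invariant.
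- **Dominance.** If $R=\emptyset$, the second expression in (4) reads $V(x)=a^Tx-b+(a_j-\rho)(k-x_j)$. Thus the GCS inequality implies the row where $x_j\le k$, and is implied by it where $x_j\ge k$. For $k=u_j$ it can replace the row.
- **Strictness.** Every GCS inequality cuts off a point of $M$. Take $x_i=u_i$ on $S$, $x_i=l_i$ on $R$ and $x_j=k-\rho/a_j$. Then $a^Tx=b$ and $V(x)=\rho(1-\rho/a_j)>0$.

## 4 Separation algorithm for finding violated GCS inequalities

### 4.1 A formula for the largest violation

Let $x^*\in M$ and $j\in I$. If $x_j^*$ is an integer, no GCS inequality on $x_j$ is violated, by Proposition 2. If some $x_i$ with $i\ne j$ is free, no set is admissible, so there is no GCS inequality on $x_j$ at all. In the remaining case, put $f=x_j^*-\lfloor x_j^*\rfloor\in(0,1)$ and

$$
T=\{i\ne j:\ (1-f)(u_i-x_i^*)<f(x_i^*-l_i)\},\tag{6}
$$

$$
\Delta_j=a_jf(1-f)-f(b-a^Tx^*)-\sum_{i\ne j}a_i\min\{(1-f)(u_i-x_i^*),\ f(x_i^*-l_i)\}.\tag{7}
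$$

The set $T$ contains every $i\neq j$ with $l_i=-\infty$ and no $i$ with $u_i=+\infty$, so it is admissible.

**Proposition 3** *Let $x^*\in M$ and $j\in I$, with $x_j^*\notin\mathbb Z$ and no free variable other than possibly $x_j$. Then $x^*$ violates a GCS inequality on $x_j$ if and only if $\Delta_j>0$. In that case, $(T,\lceil x_j^*\rceil)$ gives a most violated GCS inequality on $x_j$, and its violation is $\Delta_j$.*

*Proof* By Proposition 2, only $k=\lceil x_j^*\rceil$ can give a violated GCS inequality. For this $k$ we have $y=f$, and $l_j+1\le k\le u_j$ because finite bounds on $x_j$ are integers. For every admissible $S$, the third expression in (4) is

$$
V(x^*)=a_jf(1-f)-f(b-a^Tx^*)-\sum_{i\in S}a_i(1-f)(u_i-x_i^*)-\sum_{i\in R}a_if(x_i^*-l_i).
$$

Comparing with (7) term by term gives $V(x^*)\le\Delta_j$, with equality for $S=T$. If $\Delta_j\le0$, no GCS inequality on $x_j$ is violated. If $\Delta_j>0$, then (5) applied to $(T,k)$ gives $0<\rho<a_j$. So $(T,k)$ satisfies (3) and defines a GCS inequality that attains the bound. □

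### 4.2 Separation algorithm

Proposition 3 establishes the correctness of the following procedure.

> **Algorithm 1** Separation of GCS inequalities
>
> **Input:** the data of $M_I$ and a point $x^*\in M$.
>
> 1. Negate the variables with $a_i<0$.
> 2. For each $j\in I$ such that $x_j^*\notin\mathbb Z$ and no other variable is free, compute $\Delta_j$ by (7).
> 3. For each such $j$ with $\Delta_j>0$, output the inequality $V(x)\le0$ for $(T,\lceil x_j^*\rceil)$, with the original signs restored.

Each index $j$ costs $\mathcal O(n)$ operations, so the total is $\mathcal O(n|I|)$. **This completes the proof of the main result of [3].**

*Remark 2* Under the normalization used in [3], the set $T$ is the threshold set of [3, (14)] together with the variables that are forced to be active. The test $\Delta_j>0$ is [3, (16)]. The additional test [3, (15)] says that $0<\rho<a_j$ for this set. By Proposition 3 it follows from the first test and can be omitted.

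*Example 1* Take the row $2.7x_1+2.2x_2+2.2x_3\le11$ of [3, Example 2], with $0\le x_1\le3$ and $0\le x_2,x_3\le4$, and let $j=1$.

At $x^*=(\tfrac12,4,0)$ we get $T=\{2\}$ and $\Delta_1=0.675-0.425=0.25$. Here $k=1$ and $\rho=0.5$, and the cut is $0.5x_1+2.2x_2\le8.8$.

At $x^*=(\tfrac32,0,0)$ we get $T=\emptyset$ and $\Delta_1=-2.8$, so no GCS inequality on $x_1$ is violated. Here $\rho=-5.6$, and $V(x)\le0$ is the invalid inequality $x_1\ge1$. Thus the maximization in Proposition 3 does range over invalid inequalities, but (5) ensures that none of them is violated.

*Remark 3* As in [3], the best GCS inequality is found only when it is violated. Whether the unrestricted optimization problem [3, (12)] is tractable was left open there. It is NP-hard, even as a feasibility problem. Given positive integers $w_1,\dots,w_{n-1},B$, consider

$$
\sum_{i<n}w_ix_i+x_n\le B+\tfrac12,\qquad 0\le x\le1,\qquad I=\{n\}.
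$$

Then $k=1$ and $\rho=\sum_{i\in S}w_i-B+\frac12$. A GCS inequality exists if and only if $\sum_{i\in S}w_i=B$ for some $S$, which is the NP-complete subset sum problem [10].

### 4.3 Treating all integer variables together

The sum in (7) depends on $j$ only through $f$ and the omitted term. One sort therefore serves all the integer variables.

**Proposition 4** *For $x^*\in M$, all the numbers $\Delta_j$ in Algorithm 1 can be computed in $\mathcal O(n\log n)$ operations. Within the same bound, one can find a most violated GCS inequality or certify that none is violated.*

*Proof* If some variable is free, at most one $j$ is considered, and $\mathcal O(n)$ operations suffice. So assume that none is free. Variables with $l_i=u_i$ contribute zero to the sum in (7) and can be left out of it. For the others, let

$$
\theta_i=\frac{u_i-x_i^*}{u_i-l_i},
$$

read as $0$ if $l_i=-\infty$ and as $1$ if $u_i=+\infty$. For $0<f<1$, the inequality in (6) holds exactly when $\theta_i<f$. The sum in (7), extended to include $i=j$, is therefore

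$$
(1-f)\sum_{\theta_i<f}a_i(u_i-x_i^*)+f\sum_{\theta_i\ge f}a_i(x_i^*-l_i).\tag{8}
$$

Sort the $\theta_i$. Store the prefix sums of $a_i(u_i-x_i^*)$ over the indices with $\theta_i<1$, and the suffix sums of $a_i(x_i^*-l_i)$ over those with $\theta_i>0$. All these sums are finite.

For each $j$, one binary search evaluates (8), and removing the term $i=j$ gives $\Delta_j$. If the largest $\Delta_j$ is positive, its inequality is written out in $\mathcal O(n)$ further operations. □

Writing out the cuts for all $j$ with $\Delta_j>0$ still takes $\mathcal O(n)$ operations per cut.

## 5 Conclusion and future work

Validity and exact separation of the GCS inequalities both follow from identity (4). Its first two forms give the equivalence (5), and its third form is maximized one variable at a time. The same formula removes a test from the algorithm of [3] and finds a most violated cut in $\mathcal O(n\log n)$ operations.

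We have made no computational experiments. It would be useful to know whether the faster evaluation matters in practice on dense rows, such as the aggregated rows proposed in [3].
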